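# CONVEXITY AND DISCOUNTING IN BOUNDED RECURSIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theorems for recursive utility usually require a contraction or a concavity property of the aggregator. We show that convexity of preferences can take their place. Suppose that the aggregator is monotone, uniformly continuous and uniformly sensitive to current consumption, and that finite-horizon values of positive constant plans stay bounded and bounded away from zero. If finite-horizon preferences are convex, then at every bounded interior plan the future is discounted geometrically and the Koopmans equation has exactly one bounded interior solution. With a convex technology and a Feller property, bounded solutions to the Bellman equation agree wherever an interior plan is feasible. This needs a positivity restriction on solutions, which is automatic when current consumption alone secures positive utility. Finally, with finitely many shocks, strictly monotone, recursive, convex preferences that are continuous along segments are exactly those represented by the greatest utility function of a strictly increasing Thompson aggregator.

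*JEL classification:* C61; D81; D91

*Keywords:* Recursive Utility; Convex Preferences; Discounting; Bellman Operator; Thompson Aggregator

## 1. Introduction

A recursive utility function is defined only implicitly, as a solution to the equation of Koopmans [14]. Before it can be used, one has to know that this equation, and the Bellman equation built on it, determine values unambiguously. Two methods are in common use. The first assumes that the aggregator is a contraction in continuation utility (Lucas and Stokey [17], Boyd [6]). The second assumes a concave (Thompson) aggregator and a subhomogeneous certainty equivalent (Marinacci and Montrucchio [19]). Bloise and Vailakis [4] carry the second method over to convex programs in which an interior plan is feasible.

Both methods depend on the units in which utility is measured. An increasing transformation of utility changes no choice, yet it can destroy either hypothesis. The theory therefore leaves open which property of *preferences* makes a recursive program well posed.

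We show that convexity is such a property. Shocks range over an arbitrary separable metric space, and the aggregator need not separate time from risk. It is monotone, uniformly continuous and uniformly sensitive to current consumption. Finite-horizon values of positive constant plans are bounded and bounded away from zero. No discounting, concavity or subhomogeneity is assumed. When finite-horizon preferences are convex, we obtain two results.

The first is that convexity implies discounting (Proposition 1). At a bounded plan that stays away from zero, extra consumption $\beta^n$ today, for some $\beta<1$, compensates for a fall in terminal utility between two given positive levels at a distant date $n$. Hence the Koopmans equation has exactly one solution that is bounded and bounded away from zero.

The second concerns optimization over a convex technology, under a Feller property (Proposition 2). When current consumption alone secures positive utility, all bounded fixed points of the Bellman operator coincide at every state from which an eventually interior plan is feasible, and value iteration converges there. Otherwise zero can be a spurious fixed point. The conclusion then holds at states with an interior plan, for functions that stay away from zero wherever a given positive consumption level is sustainable.

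The argument has two parts. Convexity, combined with sensitivity to current consumption, bounds the value of a small perpetuity in terms of current consumption. The bound does not depend on the horizon, the shock or the plan within a given interior interval. Recursivity then allows the bound to be used at every date, and a perpetuity whose price is always bounded has a geometrically vanishing tail.

A third result identifies the behavioral content of Thompson aggregators (Proposition 3). With finitely many shocks, all of them always possible, four axioms characterize the greatest utility functions of strictly increasing Thompson aggregators. The axioms are strict monotonicity, recursivity, convexity and continuity along segments.

Section 2 gives the intuition and some examples. Section 3 describes the program. Section 4 contains the results on discounting and uniqueness, and section 5 the representation. Section 6 discusses earlier work. Proofs are in the appendix.

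## 2. Convexity and multiplicity

The mechanism is easiest to see without uncertainty. Suppose that, at every interior plan, a small perpetuity $s$ starting tomorrow is worth at most $Ks$ today. Let $\gamma=K/(1+K)$. Exchanging the fraction $1-\gamma$ of the perpetuity for $K(1-\gamma)s=\gamma s$ today does no harm. So a perpetuity $s$ starting tomorrow is no better than a perpetuity $\gamma s$ starting today. By recursion, a perpetuity $s$ starting at date $t$ is no better than a perpetuity $\gamma^t s$ starting today.

The difficulty is to find $K$. A convex upper contour set can be arbitrarily steep, so no single indifference surface provides a bound. Lemma 1 obtains one by passing through finitely many indifference surfaces. The following examples show that neither convexity nor sensitivity can be dropped.

**Example 1** (Risk aversion is not enough)**.** There are two equally likely shocks, independent over time. Consumption is $1$ after the first and $5$ after the second. Current consumption $a$ and continuation utility $f$ are aggregated as
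$$a+\tfrac12\,\psi^{-1}\big(\mathbb{E}\,\psi(f)\big),\qquad \psi(v)=\min\{v-4,\,3(v-4)\}.$$
Time aggregation is linear and $\psi$ is concave. For any $m$ in $[4,6]$, the utility values $f=(1+m/2,\,5+m/2)$ give $\mathbb{E}\,\psi(f)=m-4$, so their certainty equivalent is $m$. There is thus a continuum of solutions at an interior plan. Assumptions 1–4 below hold, so Proposition 1 shows that these preferences are not convex.

**Example 2** (Insensitivity)**.** The deterministic aggregator $W(a,v)=\min\{a,v\}$ generates convex preferences. At the constant plan $a>0$, every constant in $(0,a]$ is a solution. Among Assumptions 1–5, only sensitivity (Assumption 3) fails.

## 3. Recursive program

**3.1. Uncertainty.** Shocks lie in a separable metric space $Z$. Each $z$ has a non-empty set $\Gamma(z)\subset Z$ of possible successors. A history $z^t=(z_0,\dots,z_t)$ is *possible* if $z_{s+1}\in\Gamma(z_s)$ for all $s<t$. For a metric space $S$, we write $\mathcal M^+(S)$ for the bounded Borel maps into $\mathbb R^+$, and $\mathcal C^+(S)$ for the continuous ones among them. Numbers are identified with constant maps.

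**3.2. Consumption plans.** A consumption plan $c$ is a uniformly bounded sequence of non-negative Borel maps $c_t(z_1,\dots,z_t)$, where $c_0$ is a number. The set of plans is $L^+$. Fixing the first $t$ shocks and deleting the dates before $t$ gives a *continuation* of $c$, which is again in $L^+$. A plan, or any other process, is *interior* if it is uniformly bounded away from zero.

The plan $e$ pays one at date $0$ and nothing afterwards. The plan $\mathbf 1_t$ pays one at every date from $t$ on, and $\mathbf 1=\mathbf 1_0$.

**3.3. Recursive utility.** The aggregator is a map $H:Z\times\mathbb R^+\times\mathcal M^+(Z)\to\mathbb R^+$. It gives utility as a function of the current shock, current consumption and continuation utility. The Koopmans equation for a plan $c$ is
$$v_t(z^t)=H\big(z_t,\,c_t(z_1,\dots,z_t),\,v_{t+1}(z^t,\cdot)\big).\tag{K}$$
We assume throughout that the right-hand side is bounded and Borel whenever $v_{t+1}$ is. A *solution* is a uniformly bounded sequence of non-negative Borel maps satisfying (K) at all dates.

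For a horizon $n$ and a constant $\eta>0$, set $v_n=\eta$, solve (K) backwards and define $U_n(z,c,\eta)=v_0(z)$. This is the *finite-horizon utility* with terminal value $\eta$.

**Assumption 1** (Monotonicity)**.** *$H(z,a,f)\le H(z,a',f')$ whenever $a\le a'$ and $f\le f'$ on $\Gamma(z)$.*

**Assumption 2** (Continuity)**.** *For every $\kappa>0$, the maps $a\mapsto H(z,a,f)$, with $z\in Z$ and $f\le\kappa$, are uniformly equicontinuous on $[0,\kappa]$. So are the maps $\eta\mapsto H(z,a,\eta)$ on constants, with $z\in Z$ and $a\le\kappa$.*

**Assumption 3** (Sensitivity)**.** *For all $\kappa,\ell,s>0$,*
$$\inf\{H(z,a+s,f)-H(z,a,f):\ z\in Z,\ a\le\kappa,\ f\le\kappa,\ H(z,a,f)\ge\ell\}>0.$$

**Assumption 4** (Bounded values)**.** *For all $a,\eta>0$,*
$$0<\inf_{n,z}U_n(z,a\mathbf 1,\eta)\le\sup_{n,z}U_n(z,a\mathbf 1,\eta)<\infty.$$

**Assumption 5** (Convexity)**.** *For all $n$, $z$ and $\eta>0$, the map $c\mapsto U_n(z,c,\eta)$ is quasi-concave on $L^+$.*

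Some conclusions are stronger when current consumption alone secures positive utility, that is, when
$$\inf_{z\in Z}H(z,a,0)>0\quad\text{for every }a>0.\tag{P}$$
We do not impose (P) in general. It fails for CES aggregators with elasticity of substitution at most one.

**Remark 1** (Separable aggregators)**.** Let $H(z,a,f)=W(a,(Mf)(z))$, where the certainty equivalent $M$ is monotone and preserves constants. Assumptions 1–3 hold, by compactness, if $W$ is continuous, non-decreasing, and strictly increasing in $a$ wherever it is positive. Assumption 4 holds if, for each $a>0$, there are arbitrarily small $v>0$ with $W(a,v)\ge v$ and arbitrarily large $v$ with $W(a,v)\le v$. These conditions and Assumption 5 are unaffected when utility is transformed by an increasing homeomorphism of $\mathbb R^+$.

**Example 3** (Convexity without concavity)**.** Following Epstein and Hynes [10], let $W(a,v)=(1+a)v/(1+v)$. Let $M$ be the conditional harmonic mean. The aggregator is not concave, its slope in $v$ exceeds one near zero for $a>0$, and (P) fails. However, $1/U_n$ is the expectation of a positive combination of the convex functions $\prod_{s\le t}(1+c_s)^{-1}$. Hence Assumptions 1–5 hold.

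**3.4. Feasibility restrictions.** The technology is modeled as in [4]. The endogenous state lies in a closed convex subset $X$ of a separable Banach space. The correspondence $G:X\times Z\twoheadrightarrow X$ is continuous and has non-empty compact values. The return $r(x,y,z)\ge0$ is bounded and continuous on the graph of $G$. For each $z$, the graph of $G(\cdot,z)$ is convex and $r(\cdot,\cdot,z)$ is concave.

A *feasible plan* from $(x_0,z_0)$ is a sequence of Borel maps $x_{t+1}(z_1,\dots,z_t)\in G(x_t,z_t)$. It *attains* the consumption plan $c$ if $r(x_t,x_{t+1},z_t)\ge c_t$ at all possible histories. For $\epsilon>0$ and an integer $N\ge0$, let
$$S(\epsilon,N)=\{(x,z):\ \text{some feasible plan from }(x,z)\text{ attains }\epsilon\mathbf 1_N\}.$$

**3.5. Bellman operator.** For $v$ in $\mathcal M^+(X\times Z)$, define
$$(Tv)(x,z)=\sup_{y\in G(x,z)}H\big(z,r(x,y,z),v(y,\cdot)\big).$$

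**Assumption 6** (Feller property)**.** *For every $v$ in $\mathcal C^+(X\times Z)$, the map $(z,a,y)\mapsto H(z,a,v(y,\cdot))$ is continuous. If a sequence $(f_n)$ in $\mathcal C^+(Z)$ decreases pointwise to $f$, then $H(z,a,f_n)$ converges to $H(z,a,f)$.*

## 4. Discounting and uniqueness

The basic step is a bound on compensation. Moving a fraction $\lambda$ of the way towards another plan can be offset by extra current consumption proportional to $\lambda$, whatever the horizon.

**Lemma 1** (Compensation)**.** *Under Assumptions 1–5, for all $\kappa,\ell>0$ there is $K\ge1$ with the following property. For all $n\ge1$, $z\in Z$ and $\eta\in(0,\kappa]$, and all plans $c,d\le\kappa$ with $U_n(z,d,\eta)\ge\ell$,*
$$U_n\big(z,(1-\lambda)c+\lambda d+K\lambda e,\eta\big)\ge U_n(z,c,\eta)\quad\text{for every }\lambda\in[0,1/K].\tag{C}$$
*Under (P), this also holds for $\ell=0$.*

Discounting follows, and with it a unique utility at interior plans.

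**Proposition 1** (Discounting)**.** *Under Assumptions 1–5, given $0<\epsilon<\kappa$, there are $\beta$ in $(0,1)$ and $n_0$ such that*
$$U_n(z,c+\beta^ne,\epsilon)\ge U_n(z,c,\kappa)\tag{D}$$
*for all $n\ge n_0$, all $z$ and all plans with $\epsilon\le c\le\kappa$. At every interior plan $c$, equation (K) has exactly one interior solution. Its initial value $U(z,c)$ is the limit of $U_n(z,c,\eta)$ for every $\eta>0$. Under (P), there is no other solution at $c$.*

Optimal plans need not be interior, and (K) can have many solutions on the boundary even for concave aggregators [4, Examples 1–3]. As in [4], we mix an optimal plan with an interior one. Here the cost of mixing is controlled by Lemma 1 instead of concavity.

Call $v$ in $\mathcal M^+(X\times Z)$ *non-degenerate* if, for every $\epsilon>0$, it is bounded away from zero on $S(\epsilon,0)$.

**Proposition 2** (Uniqueness)**.** *Under Assumptions 1–6, the Bellman operator has a greatest fixed point $\bar v$ in $\mathcal M^+(X\times Z)$. It is upper semicontinuous and non-degenerate. Let $\epsilon>0$.*

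*(a) Under (P), for every $N$, each fixed point in $\mathcal M^+(X\times Z)$ equals $\bar v$ on $S(\epsilon,N)$. On this set, $T^nv$ converges uniformly to $\bar v$ for every $v$ in $\mathcal C^+(X\times Z)$.*

*(b) With or without (P), the conclusions of (a) hold on $S(\epsilon,0)$ for non-degenerate fixed points and non-degenerate $v$. On this set, $\bar v(x,z)$ is the supremum of $U(z,c)$ over the interior plans $c$ attainable from $(x,z)$.*

Interiority cannot be dropped, by the cake-eating program in [4, Example 4]. Nor can non-degeneracy be dropped in (b), since zero is a fixed point for the aggregator in Example 3.

**Remark 2** (Subhomogeneity)**.** Convexity enters Propositions 1 and 2 only through Lemma 1. A subhomogeneous certainty equivalent need not generate convex preferences, but it still gives (C) with $\ell=0$ when $W$ is a concave Thompson aggregator that is strictly increasing in consumption. Indeed, induction yields $U_n(z,(1-\lambda)c,\eta)\ge(1-\lambda)U_n(z,c,\eta)$, so mixing costs at most $\lambda B$, where $B$ bounds utility. By concavity and compactness, extra current consumption $s\le1$ raises utility by at least $\delta s$ for some $\delta>0$. One can thus take $K=\max\{1,B/\delta\}$, and both propositions cover this case too.

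## 5. A representation

We now take preferences as the primitive. In this section $Z$ is finite and $\Gamma(z)=Z$ for every $z$. A single shock gives the deterministic case. For each $z$, let $\succeq_z$ be a complete and transitive relation on $L^+$. Write $c^{z'}$ for the continuation of $c$ after the shock $z_1=z'$. The axioms are the following, for every $z$.

- **Strict monotonicity.** If $c\ge d$, then $c\succeq_z d$, strictly so when $c_0>d_0$.
- **Recursivity.** If $c_0=d_0$ and $c^{z'}\succeq_{z'}d^{z'}$ for all $z'$, then $c\succeq_z d$, strictly so when one of these comparisons is strict.
- **Convexity.** The set $\{c:c\succeq_z d\}$ is convex for every $d$.
- **Continuity along segments.** The sets $\{c:c\succeq_z d\}$ and $\{c:d\succeq_z c\}$ meet every line segment in a closed set.

With a single shock, recursivity is the stationarity of Koopmans [14]. The last axiom is that of Herstein and Milnor [11]. It involves no topology on $L^+$.

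Call $H$ a *Thompson aggregator* if each $H(z,\cdot,\cdot)$ is continuous, non-decreasing and jointly concave, condition (P) holds, and for every $a$ there is $b$ in $\mathcal M^+(Z)$ with $H(z,a,b)<b(z)$ for all $z$. With a single shock, this is the class studied in [4]. Equation (K) then has a greatest solution at every plan, and we denote its initial value by $\bar U(z,c)$. The aggregator is *strictly increasing* if it is so in each argument as long as every $f(z')$ stays in the range of $\bar U(z',\cdot)$.

**Proposition 3** (Representation)**.** *Let $Z$ be finite, with all transitions possible. The relations $(\succeq_z)_{z\in Z}$ satisfy the four axioms if and only if they are represented by the greatest utility function $\bar U$ of a strictly increasing Thompson aggregator. In that case, each $\bar U(z,\cdot)$ is concave, and it is upper semicontinuous in the product topology on bounded sets.*

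One cannot add that the concave aggregator is a contraction.

**Example 4** (No concave contraction)**.** Consider the strictly increasing Thompson aggregator
$$W(a,v)=\min\{(a+v)/2,\ a/10+2v\}.$$
Suppose that $\phi$ is continuous and strictly increasing, and that $\phi(W(a,\phi^{-1}(\cdot)))$ is jointly concave. Concavity in $a$ near $a=v$ shows that $\phi$ is concave. For $v\ge a>0$, the right slope in transformed continuation utility is $\phi'_+((a+v)/2)/(2\phi'_+(v))$. This slope is at least $1/2$, equals $1/2$ at $v=a$, and is non-increasing in $v$. It is therefore constant, and $\phi$ is affine. So the slope $2$ of the second branch survives in every concave scale.

## 6. Comments

Uniqueness results beyond the contraction case rely on concavity, convexity or subhomogeneity of an operator in some scale. This applies to Marinacci and Montrucchio [19, 20], Bloise and Vailakis [4], Ren and Stachurski [24], Jaśkiewicz and Nowak [12] and Montrucchio and Stanca [23]. Werner [27] and Stachurski and Zhang [25] widen the reach of such conditions by transforming utility. Propositions 1 and 2 require no suitable transformation to be found, or even to exist.

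Bloise et al. [3] trace multiple Bellman values to multiple utilities. Streufert [26] obtains a unique value by assuming biconvergence, that is, that terminal values eventually cease to matter. Proposition 1 derives this property at interior plans from convexity. Koopmans [14], Koopmans et al. [15] and Diamond [9] deduce forms of impatience from topological continuity. Condition (D) gives a geometric rate, and no continuity in infinite plans is assumed.

Several ideas in our proofs are borrowed. Condition (C) is a form of the uniform properness of Mas-Colell [21], which here is a conclusion rather than a hypothesis. That a bounded price-dividend ratio excludes bubbles is familiar from asset pricing (see Montrucchio [22]). Mixing with an interior plan is the device of [4]. The proof of Proposition 3 uses the concavity of compensation in a fixed good (Luenberger [18]) and a local version of the least concave utility of Debreu [7]. Convex preferences need not have a concave representation (see Kannai [13]). That separability can force one is known in the additive case (Debreu and Koopmans [8]).

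Bloise et al. [3] favor the greatest solution, whereas Becker and Rincón-Zapatero [2] favor the least. In Proposition 3, the greatest solution is selected by continuity along the segment from $c+\mathbf 1$ to $c$. This is the behavioral counterpart of the uniqueness of an upper semicontinuous utility in [4, Proposition 1].

Our analysis is confined to bounded plans. Growth is covered only when the detrended aggregator satisfies Assumptions 1–5, so the results do not replace the criteria of Borovička and Stachurski [5] or of [23]. We also do not know whether Proposition 3 extends to shocks without atoms.

## Appendix: Proofs

**Proof of Lemma 1.** By Assumptions 1 and 4, there is $B\ge\kappa+1$ bounding all finite-horizon utilities of plans below $\kappa$ with terminal values below $\kappa$. By Assumption 3, there is $\delta>0$ such that
$$H(z,a+1,f)\ge H(z,a,f)+2\delta\tag{1}$$
whenever $a\le\kappa$, $f\le B$ and $H(z,a,f)\ge\ell$.

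Under (P), the last restriction can be removed. Indeed, let $p=\inf_zH(z,1,0)$. If $H(z,a,f)<p/2$, a unit of consumption adds at least $p/2$. Otherwise Assumption 3 applies with $\ell=p/2$.

By Assumption 2, there is $s$ in $(0,1)$ such that, for all $z$, $a\le\kappa$ and $f\le B$,
$$H(z,a+s,f)\le H(z,a,f)+\delta.\tag{2}$$
Choose an integer $m\ge B/\delta$ and let $K=s^{-m}$.

Fix $n,z,\eta,c,d$ as in the statement. For $(\sigma,t)$ in $[0,1]^2$, define
$$F(\sigma,t)=U_n\big(z,(1-t)c+td+\sigma e,\eta\big),\qquad u=F(0,0).$$
The map $F$ is quasi-concave, and it is non-decreasing in $\sigma$. If $F(0,1)\ge u$, then $F\ge u$ everywhere and we are done. Otherwise $F(0,t)\ge F(0,1)\ge\ell$ for all $t$, so (1) applies along the whole segment.

The point $(s,st)$ lies between $(0,0)$ and $(1,t)$. Using (2), quasi-concavity and (1) in turn,
$$F(0,st)\ge F(s,st)-\delta\ge\min\{u,F(1,t)\}-\delta\ge\min\{u-\delta,\ F(0,t)+\delta\}.$$
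Starting from $t=1$, induction gives $F(0,s^m)\ge\min\{u-\delta,m\delta\}=u-\delta$. By (1), $F(1,1/K)\ge u$. For $\lambda\le1/K$, the point $(K\lambda,\lambda)$ lies between $(0,0)$ and $(1,1/K)$. Hence $F(K\lambda,\lambda)\ge u$, which is (C). □

**Proof of Proposition 1.** In Steps 1–3, all inequalities hold for every $z$, which we omit, and for every $n\ge1$ unless stated otherwise. Terminal values lie in $[\epsilon,\kappa]$.

*Step 1 (Value of a perpetuity).* Let $\ell=\inf_{n,z}U_n(z,(\epsilon/2)\mathbf 1,\epsilon)>0$. Let $K_0$ be the constant of Lemma 1 for the bound $\kappa+3$ and the level $\ell$. Set $K=2K_0/\epsilon$ and $s_0=\min\{1,1/K\}$.

Take a plan with $\epsilon\le c\le\kappa+2$ and $s$ in $[0,s_0]$. With $\lambda=s/(s+\epsilon/2)$,
$$c=(1-\lambda)(c+s\mathbf 1_1)+\lambda\big(c-(\epsilon/2)\mathbf 1_1\big).$$
The last plan has utility at least $\ell$, and $K_0\lambda\le Ks\le1$. Lemma 1 gives
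$$U_n(c+Kse,\eta)\ge U_n(c+s\mathbf 1_1,\eta).\tag{3}$$

*Step 2 (Deferred perpetuities).* Let $\gamma=K/(1+K)$ and $\epsilon\le c\le\kappa+1$. Apply (3) to the plan $c+\gamma s\mathbf 1_1$ and the amount $(1-\gamma)s$. As $K(1-\gamma)=\gamma$, we obtain
$$U_n(c+\gamma s\mathbf 1,\eta)\ge U_n(c+s\mathbf 1_1,\eta).$$
For $1\le t\le n$, use this inequality for every continuation of $c$ at date $t-1$, with horizon $n-t+1$. Monotonicity then yields $U_n(c+\gamma s\mathbf 1_{t-1},\eta)\ge U_n(c+s\mathbf 1_t,\eta)$. By iteration,
$$U_n(c+\gamma^ts\mathbf 1,\eta)\ge U_n(c+s\mathbf 1_t,\eta)\quad\text{for }0\le t\le n.\tag{4}$$

*Step 3 (Terminal values).* For $a,\eta\ge\epsilon$ we have $H(z,a,\eta)\ge\ell$. By Assumptions 2 and 3, there is thus an integer $m$ such that, with $h=(\kappa-\epsilon)/m$,
$$H(z,a+s_0,\eta)\ge H(z,a,\eta+h)$$
for all $z$, all $a$ in $[\epsilon,\kappa+1]$ and all $\eta$ in $[\epsilon,\kappa-h]$. Use this at date $n-1$ and combine it with (4). For $\epsilon\le c\le\kappa+1$, we get
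$$U_n(c+\gamma^{n-1}\mathbf 1,\eta)\ge U_n(c+s_0\mathbf 1_{n-1},\eta)\ge U_n(c,\eta+h).$$

Now let $\epsilon\le c\le\kappa$, and let $n$ be so large that $s=m\gamma^{n-1}\le s_0$. Apply the last inequality $m$ times, and then apply (3) to the plan $c+se$. This gives
$$U_n(c,\kappa)\le U_n(c+s\mathbf 1,\epsilon)\le U_n\big(c+(1+K)se,\epsilon\big).$$
Hence (D) holds for any $\beta$ in $(\gamma,1)$ and all large $n$.

*Step 4 (Existence and uniqueness).* By (D) and Assumptions 2 and 4, for any $0<\epsilon<\kappa$,
$$\sup_{z,\ \epsilon\le c\le\kappa}\big(U_n(z,c,\kappa)-U_n(z,c,\epsilon)\big)\longrightarrow0.\tag{5}$$
Fix an interior plan $c$ and $\eta>0$. By Assumption 4, we can choose $[\epsilon,\kappa]$ to contain all values of $c$ and all numbers $U_k(z,c',\eta)$, where $k\ge0$ and $c'$ is $c$ or a continuation of $c$. For $k\ge n$, monotonicity gives
$$U_n(z,c',\epsilon)\le U_k(z,c',\eta)\le U_n(z,c',\kappa).\tag{6}$$
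By (5), the middle term converges to a limit $U(z,c')$, which also satisfies these bounds.

Let $v_t(z^t)$ be this limit at the shock $z_t$ and the continuation of $c$ after $z^t$. The process $v$ is Borel and takes values in $[\epsilon,\kappa]$. By monotonicity, both sides of (K) lie between the outer terms of (6) for every $n\ge1$. By (5), they are equal.

Any other interior solution lies between the same outer terms once $[\epsilon,\kappa]$ is enlarged to contain its values, so it equals $v$. Under (P), every solution at an interior plan is interior. □

**Proof of Proposition 2.** Let $\kappa>\epsilon$ be an upper bound for $r$.

*Step 1 (Two facts).* By Berge's Theorem and Assumption 6, $T$ maps $\mathcal C^+(X\times Z)$ into itself. For continuous continuation values, maximizers have Borel selections (Aliprantis and Border [1, Theorems 17.31 and 18.19]). Hence, for a constant $\eta>0$, a horizon $n$ and a state $(x,z)$, there is a feasible plan whose returns $c^*$ satisfy
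$$(T^n\eta)(x,z)=U_n(z,c^*,\eta).\tag{7}$$
From date $n$ on, this plan follows any Borel selection of $G$.

Next, let $v$ be continuous or a fixed point, so that all its iterates are Borel. Suppose that a feasible plan from $(x,z)$ attains $c$, and that $v(x_n,z_n)\ge\eta_0>0$ at all possible histories. Backward induction along possible histories, using Assumption 1, gives
$$(T^nv)(x,z)\ge U_n(z,c,\eta_0).\tag{8}$$

*Step 2 (Greatest fixed point).* Let $b(z)=U(z,\kappa\mathbf 1)$. By Proposition 1, $b$ is bounded away from zero and $b(z)=H(z,\kappa,b)$. It is continuous, by Assumption 6 and the uniform convergence in (5)–(6). As $Tb\le b$, the continuous maps $T^nb$ decrease to an upper semicontinuous map $\bar v$. For a decreasing sequence of continuous maps on a compact set, the limit of the maxima is the maximum of the limit. With Assumption 6, this gives $T\bar v=\bar v$.

If $v\le\eta$ is a fixed point, then $v=T^nv\le U_n(\cdot,\kappa\mathbf 1,\eta)$ for all $n$. So $v\le b$, and hence $v\le\bar v$. On $S(\epsilon',0)$, inequality (8) gives $T^nb\ge U_n(\cdot,\epsilon'\mathbf 1,\inf b)$. By Assumption 4, $\bar v$ is non-degenerate.

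*Step 3 (Comparison).* Suppose that (P) holds or that $N=0$. Let $v$ be non-degenerate, and either continuous or a fixed point. Let $\eta\ge\kappa$ be a constant above $v$ and $\bar v$. We claim that $T^n\eta-T^nv$ tends to zero uniformly on $S(\epsilon,N)$.

Fix $\lambda$ in $(0,1)$, and let $\eta_0>0$ be a lower bound for $v$ on $S(\lambda\epsilon,0)$. Take $(x,z)$ in $S(\epsilon,N)$ and $n>N$. Mix the plan in (7), with weight $1-\lambda$, and a plan attaining $\epsilon\mathbf 1_N$, with weight $\lambda$. By convexity of the technology, the mixture is feasible and attains $(1-\lambda)c^*+\lambda\epsilon\mathbf 1_N$. At every possible history, its state at date $n$ therefore lies in $S(\lambda\epsilon,0)$. By (8),
$$(T^nv)(x,z)\ge U_n\big(z,(1-\lambda)c^*+\lambda\epsilon\mathbf 1_N,\eta_0\big).\tag{9}$$

Let $d=(\epsilon/2)\mathbf 1_N$. Every continuation of $(1-\lambda)c^*+\lambda d$ at date $N$ takes values in $[\lambda\epsilon/2,\kappa]$. The plan in (9) exceeds it by $\lambda\epsilon/2$ at each date. Apply (D) to these continuations, with the bounds $\min\{\lambda\epsilon/2,\eta_0\}$ and $\eta$. Once $n-N\ge n_0$ and $\beta^{n-N}\le\lambda\epsilon/2$, monotonicity gives
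$$U_n\big(z,(1-\lambda)c^*+\lambda\epsilon\mathbf 1_N,\eta_0\big)\ge U_n\big(z,(1-\lambda)c^*+\lambda d,\eta\big).\tag{10}$$
The required size of $n$ does not depend on $(x,z)$.

Now apply Lemma 1 with the bound $\eta$. Take $\ell=0$ under (P), and $\ell=\inf_{n,z}U_n(z,d,\eta)>0$ when $N=0$. The resulting $K$ does not depend on $\lambda$, $n$ or $(x,z)$. Let $\omega$ be a modulus of continuity in current consumption on the relevant bounded set, as provided by Assumptions 2 and 4. For $\lambda\le1/K$, conditions (C) and (7) yield
$$U_n\big(z,(1-\lambda)c^*+\lambda d,\eta\big)\ge(T^n\eta)(x,z)-\omega(K\lambda).\tag{11}$$
By (9)–(11), $0\le T^n\eta-T^nv\le\omega(K\lambda)$ on $S(\epsilon,N)$ for all large $n$. Letting $\lambda$ tend to zero proves the claim.

*Step 4 (Conclusion).* Step 3 applies to both $v$ and $\bar v$. So $T^nv$ converges to $\bar v$ uniformly on $S(\epsilon,N)$, and $v=\bar v$ there if $v$ is a fixed point. Under (P), we have $Tv\ge\inf_zH(z,\epsilon',0)>0$ on $S(\epsilon',0)$ for every $v$. Thus $Tv$ is always non-degenerate. This proves (a) and the first part of (b).

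Finally, let $(x,z)$ lie in $S(\epsilon,0)$. If $c$ is interior and attainable, then $U_n(z,c,\eta)\le(T^n\eta)(x,z)$ by (8), so $U(z,c)\le\bar v(x,z)$. Conversely, the plan $(1-\lambda)c^*+\lambda\epsilon\mathbf 1$ is interior and attainable. Its utility is at least the right-hand side of (9), with $N=0$ and $\eta_0=\inf_zU(z,\lambda\epsilon\mathbf 1)>0$. By (10) and (11), this is at least $\bar v(x,z)-\omega(K\lambda)$ for large $n$. □

**Proof of Proposition 3.** Step 1 shows that the representation implies the axioms. The remaining steps prove the converse.

*Step 1 (Thompson aggregators).* Let $H$ be a Thompson aggregator. Given $\kappa$, choose $b$ and $\rho<1$ with $H(z,\kappa,b)\le\rho b(z)$ and $b(z)>0$ for all $z$. Let $v$ solve (K) at a plan $c\le\kappa$, and let $k$ be the least number with $v_t(z^t)\le kb(z_t)$ throughout. If $k>1$, concavity gives $v_t\le H(z_t,\kappa,kb)\le k\rho b(z_t)$, a contradiction. So $k\le1$.

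The finite-horizon values with terminal value $b$ therefore decrease to the greatest solution, and
$$\bar U(z,c)=H\big(z,c_0,(\bar U(z',c^{z'}))_{z'}\big).$$
These finite-horizon values are monotone, concave and product continuous in $c$. Hence $\bar U(z,\cdot)$ is monotone, concave and product upper semicontinuous on bounded sets. A concave upper semicontinuous function on a segment is continuous. When $H$ is strictly increasing, all four axioms follow.

We also record that the solution is unique at a plan $c\ge\epsilon>0$, by the argument of Krasnosel'skiĭ [16] used in [19]. Given solutions $v$ and $v'$, let $\theta$ be the largest number in $[0,1]$ with $v\ge\theta v'$. Concavity gives $v\ge\theta v'+(1-\theta)\min_zH(z,\epsilon,0)$. As $v'$ is bounded, $\theta=1$. By symmetry, $v=v'$.

*Step 2 (A first representation).* Assume the axioms. By strict monotonicity and continuity, each plan $c$ is $\succeq_z$-indifferent to exactly one constant plan $u(z,c)\mathbf 1$. The function $u(z,\cdot)$ represents $\succeq_z$. It is quasi-concave and continuous along segments.

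Let $h(z,a,f)$ be its value at the plan with $c_0=a$ and $c^{z'}=f(z')\mathbf 1$. By recursivity,
$$u(z,c)=h\big(z,c_0,(u(z',c^{z'}))_{z'}\big).$$
The map $h(z,\cdot,\cdot)$ is strictly increasing in each argument, and $h(z,a,a)=a$. It is continuous, because it is monotone and continuous along segments on a finite-dimensional orthant.

Fix $z$. A *$z$-curve* is a map $g(t)=u(z,(1-t)c+td)$ on $[0,1]$. Call a continuous non-decreasing function $\psi$ on an interval $J\subset(0,\infty)$ *admissible* if, for every $z$-curve $g$, the map $\psi\circ g$ is concave on each interval where $g$ stays in $J$. Admissibility is a local property. It is preserved by minima and by increasing affine transformations. Constant plans generate all non-negative affine curves, so admissible functions are concave.

*Step 3 (Local scales).* Let $k(a,w)$ be the value of $h(z,a,f)$ when $f$ equals $w$ at $z$ and zero elsewhere. Fix $w_0>0$. For $w$ near $w_0$, the equation $k(a,w)=k(1,w_0)$ has a unique solution $\alpha(w)>0$, which is continuous and strictly decreasing in $w$.

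For every $z$-curve $g$, the set $\{(a,t):k(a,g(t))\ge k(1,w_0)\}$ is convex, because the underlying plan is affine in $(a,t)$. Over an interval where $g$ stays near $w_0$, this set is the epigraph of $\alpha\circ g$. So $-\alpha$ is a strictly increasing admissible function near $w_0$.

*Step 4 (Least concave scale).* Let $[p,q]$ carry a strictly increasing admissible function $\psi_0$, normalized so that $\psi_0(p)=0$ and $\psi_0(q)=1$. Let $\phi$ be the infimum of all admissible $\psi$ on $[p,q]$ with $\psi(p)\ge0$ and $\psi(q)\ge1$. Then $\phi$ is non-decreasing and concave along curves, with $0\le\phi\le\psi_0$ and $\phi(q)=1$. In particular, $\phi$ is concave and continuous, and so admissible. It is strictly increasing because it is concave and below one on $[p,q)$.

We claim that every admissible $\psi$ on a subinterval is a concave function of $\phi$. We verify the chord inequality between points $p'<q'$. It is trivial when $\psi(p')=\psi(q')$. Otherwise normalize $\psi$ to agree with $\phi$ at $p'$ and $q'$. For $\delta>0$, consider the function equal to $\min\{\phi,\psi+\delta\}$ on $[p',q']$ and to $\phi$ elsewhere. It equals $\phi$ near $p'$ and $q'$, so it is admissible, and it therefore dominates $\phi$. Hence $\psi\ge\phi$ on $[p',q']$, as required.

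Two such least functions on overlapping intervals are concave functions of each other. They are thus affinely related on the overlap. By Step 3, we can cover $(0,\infty)$ by a locally finite chain of such intervals in which only consecutive ones overlap. Successive affine rescalings join the least functions into a strictly increasing admissible function $\phi_z$ on $(0,\infty)$. Every admissible function is locally, and hence globally, a concave function of $\phi_z$.

*Step 5 (Joint concavity).* Let $Y$ be a convex subset of a Euclidean space. Let $\Phi:Y\times(0,\infty)\to\mathbb R$ be continuous and non-decreasing in its last argument. Suppose that $(y,t)\mapsto\Phi(y,g(t))$ is concave for every $z'$-curve $g$, on each interval where $g>0$. We claim that $(y,\xi)\mapsto\Phi(y,\phi_{z'}^{-1}(\xi))$ is concave.

By restricting to a segment of $Y$, we may take $Y=[0,1]$. For each real $\pi$, let
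$$\psi_\pi(w)=\max_{y\in Y}\big(\Phi(y,w)-\pi y\big).$$
Partial maximization preserves concavity, so $\psi_\pi$ is admissible for $z'$. By Step 4, $\psi_\pi\circ\phi_{z'}^{-1}$ is concave. As $\Phi(\cdot,w)$ is concave and continuous,
$$\Phi\big(y,\phi_{z'}^{-1}(\xi)\big)=\inf_\pi\Big(\pi y+\psi_\pi\big(\phi_{z'}^{-1}(\xi)\big)\Big),$$
which proves the claim.

Now choose a $z'$-curve $g_{z'}$ for each $z'$. For $a>0$, the map
$$\big(a,(t_{z'})_{z'}\big)\mapsto\phi_z\Big(h\big(z,a,(g_{z'}(t_{z'}))_{z'}\big)\Big)$$
is concave, since it evaluates $\phi_z\circ u(z,\cdot)$ at a plan that varies affinely and has positive utility. Apply the claim to one coordinate $z'$ at a time. It follows that
$$H(z,a,f)=\phi_z\Big(h\big(z,a,(\phi_{z'}^{-1}(f(z')))_{z'}\big)\Big)$$
is jointly concave for $a>0$ and $f(z')$ in the range of $\phi_{z'}$.

*Step 6 (Boundary and extension).* As a function of $f(z)$, the value $H(z,1,f)$ is concave, strictly increasing and bounded below by $\phi_z(h(z,1,0))$. This is impossible on an interval unbounded below. So $\phi_z$ has a finite limit at zero, and we normalize $\phi_z(0)=0$. Its range is then $[0,B(z))$, with $B(z)\le\infty$. By continuity, $H$ is concave and non-negative for $a\ge0$ and $0\le f<B$.

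Extend $H$ to all $f\ge0$ as the increasing limit, for $\theta\uparrow1$, of
$$H_\theta(z,a,f)=H\big(z,a,\theta\min\{f,B\}\big).$$
Each $H_\theta$ is continuous, non-decreasing and concave. Concavity gives $\theta H\le H_\theta\le H$, so the limit is finite and the convergence is locally uniform. The extension thus has the same three properties.

Condition (P) holds because $h(z,a,0)>0$ for $a>0$. With $b(z)=\phi_z(a+1)$, we have $H(z,a,b)<b(z)$ because $h(z,a,a+1)<a+1$. So $H$ is a Thompson aggregator.

*Step 7 (Selection).* The utility function $\phi_z(u(z,c))$ generates a solution to (K) at every plan. By Step 1, it equals $\bar U(z,c)$ at interior plans. Both functions are continuous along the segment from $c+\mathbf 1$ to $c$, so they agree at every plan $c$. The range of $\bar U(z,\cdot)$ is therefore $[0,B(z))$, and $H$ is strictly increasing on these ranges. □
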